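\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\g}{\mathbf g}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fA}{\mathbb A}
\newcommand{\fB}{\mathbb B}
\newcommand{\fF}{\mathbb F}
\newcommand{\fK}{\mathbb K}
\newcommand{\fL}{\mathbb L}
\newcommand{\tD}{\widetilde D}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\begin{center}
{\LARGE\bf Projective Reeds--Shepp car with quadratic cost:\\[2mm]
meromorphic integrability on a surface forces constant curvature}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\bf Abstract.}
On a smooth Riemannian surface $(M,\g)$, consider the curves with prescribed end points and end directions that minimize
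$$\int_0^T(1+\beta^2\kappa_\gamma^2)\,\g(\dot\gamma,\dot\gamma)\,dt ,$$
where $\kappa_\gamma$ is the geodesic curvature and $\beta>0$. They are governed by a sub-Riemannian Hamiltonian system with three degrees of freedom.

We prove that this system is locally integrable, by first integrals that are meromorphic in the momenta near the zero section, if and only if the Gaussian curvature is locally constant. This covers polynomial and rational integrals of every degree, and needs no genericity, compactness or analyticity of the metric.

On a real-analytic manifold of higher dimension, one totally geodesic surface of nonconstant curvature excludes Liouville integrability by integrals that are rational in the momenta with analytic coefficients.
\end{quotation}

\section{Introduction}

Let $(M,\g)$ be a 2-D Riemannian manifold with Gaussian curvature $K$, and let $PTM$ be its bundle of unoriented tangent directions. Given $\beta>0$ and two elements of $PTM$, one looks for a curve $\gamma$ in $M$ having them as initial and final data and such that
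\begin{equation}\label{cost}
\int_0^T\big(1+\beta^2\kappa_\gamma(t)^2\big)\,\g(\dot\gamma(t),\dot\gamma(t))\,dt\ \to\ \min .
\end{equation}
Boscain and Rossi \cite{BR} named this problem the \emph{projective Reeds--Shepp car with quadratic cost}. It is a contact sub-Riemannian problem on $PTM$, and it extends to curved surfaces the model of contour completion of Petitot and Citti--Sarti \cite{PT,CS}.

In \cite{BR} the problem is solved on the unit sphere for $\beta=1$, and two obstacles to a solution on other surfaces are pointed out:
\begin{enumerate}
\item the Hamiltonian system of the Pontryagin Maximum Principle has to be integrated;
\item the optimal trajectories have to be selected among its solutions.
\end{enumerate}
It is stated there, without proof, that the system is generically not integrable. This leaves room for special solvable surfaces. Ordinary geodesics are integrable on many of them, such as surfaces of revolution, ellipsoids and all Liouville surfaces.

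The main result of this paper is that for \eqref{cost} the only such surfaces are those of constant curvature. We allow first integrals that are \emph{meromorphic in the momenta} near the zero section (Definition \ref{def}). This class contains the functions that are polynomial or rational in the momenta, of any degree, with smooth coefficients. We call the problem \emph{locally integrable} if over a neighborhood of each point of $PTM$ there are three such integrals, independent on a dense set. They are not required to commute.

\begin{theorem}\label{main}
Let $(M,\g)$ be a connected $C^\infty$ Riemannian surface and let $\beta>0$.
\begin{enumerate}
\item[(i)] Let $q\in PTM$ lie over a point where $dK\ne0$. Any three first integrals that are defined over a neighborhood of $q$ and meromorphic in the momenta are dependent at all covectors over $q$.
\item[(ii)] Problem \eqref{cost} is locally integrable in this class if and only if $K$ is constant.
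\end{enumerate}
\end{theorem}

\subsection{Examples}

\subsubsection{Constant curvature}
Here the structure is locally left-invariant on a 3-D Lie group, and integrability is known \cite{Kr,MS}. It underlies the optimal syntheses on the sphere \cite{BR} and on the plane \cite{Sa}, and the study of the sphere with arbitrary weight \cite{MD}. The new part of Theorem \ref{main} is the converse.

\subsubsection{Surfaces of revolution}
A Killing field of $\g$ lifts to $PTM$ and gives a first integral $p$, linear in the momenta, which is the analogue of Clairaut's integral. With the Hamiltonian $H$ this makes two integrals, so the number three in Theorem \ref{main}(i) is sharp.

\begin{corollary}\label{rev}
Let $(M,\g)$ be a connected real-analytic surface with nonconstant curvature and a nonzero Killing field. Over a connected open subset of $PTM$, every first integral that is rational in the momenta with analytic coefficients is a rational function of $H$ and $p$.
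\end{corollary}

\subsubsection{Higher dimensions}
If $\dim M=n$, the cost \eqref{cost} defines a sub-Riemannian structure on the $(2n-1)$-dimensional manifold $PTM$.

\begin{theorem}\label{high}
Let $(M,\g)$ be real-analytic of dimension $n\ge3$, and let $\beta>0$. Assume that $M$ contains a connected totally geodesic surface $M_0$ of nonconstant curvature. Let $O\subset PTM$ be a connected open set meeting $PTM_0$. Then $T^*O$ does not carry $2n-1$ functionally independent, Poisson commuting first integrals that are rational in the momenta with analytic coefficients.
\end{theorem}

This applies to every ellipsoid that is not a round sphere. It also applies to every analytic $O(n)$-invariant metric of nonconstant curvature on a ball.

\subsection{Earlier results and the method}

Non-integrability in sub-Riemannian geometry has mostly been proved for individual structures. Montgomery, Shapiro and Stolin \cite{MSS} found a 6-D Carnot group that is not algebraically integrable. Kruglikov, Vollmer and Lukes-Gerakopoulos \cite{KVL} excluded additional integrals of low degree on some Carnot groups by computer algebra. Kruglikov \cite{Kr} gave a topological obstruction to global integrability. In our setting it concerns closed surfaces of genus at least two, and does not detect the metric. For Riemannian geodesics, Kruglikov and Matveev \cite{KM} excluded nontrivial integrals of all degrees for generic metrics.

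Theorem \ref{main} instead finds all the integrable members of an infinite-dimensional family, with no bound on the degree. In this respect it resembles the classification of polynomially integrable billiards \cite{BM,Gl}, where complex null directions also play a central role.

The proof starts from the trajectories in which the car turns on the spot \cite[Remark 1]{BR}. We continue the nearby trajectories to complex angles and let the direction of the car tend to a null direction. In the limit the car runs along a null geodesic, with affine parameter $u$, according to
$$\dddot u-2\ddot u+K(u)\dot u=0 .$$
One integration turns this into a one-parameter family of Abel equations. A third first integral would give a polynomial inverse integrating factor for the whole family. For nonconstant $K$ we show that this happens only if
$$K=\tfrac89+C(u-u_0)^{-3/2}\qquad(\beta=1).$$
This exceptional family is then excluded at the next order of the expansion. All the continuations are performed on formal Taylor series, so a smooth metric is enough.

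Several ingredients are classical. These are the splitting of the geodesic spray of Guillemin and Kazhdan \cite{GK}, Darboux polynomials, Poincar\'e's resonances and Ziglin's lemma \cite{Zi}. Integrating an Abel equation through finitely many particular solutions goes back to Korkine and Koialovich. The exceptional equation is, after a change of scale, the known solvable equation $yy'-y=-\frac29x+A+Bx^{-1/2}$, see \cite{PZ}.

\begin{remark}
Theorem \ref{main} says nothing about integrals that are only smooth in the momenta, or analytic only away from the zero section. We also leave open whether a second integral can exist on a surface without local Killing fields.
\end{remark}

Section \ref{s2} gives the Hamiltonian system and its expansion along a null direction. Section \ref{s3} studies the limit equation. Section \ref{s4} proves the results above. Three standard algebraic lemmas are proved in the Appendix.

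\section{The Hamiltonian system on a 2-D Riemannian manifold}\label{s2}

Replacing $\g$ by $\g/\beta^2$, we assume from now on that $\beta=1$. Since our statements are local, we identify $PTM$ with the unit tangent bundle of an oriented surface. Let $X$ be the geodesic spray, $V$ the generator of the rotations of the fibers, and $Y=[V,X]$. Then $[V,Y]=-X$ and $[X,Y]=KV$.

By \cite[Section 2]{BR}, \eqref{cost} is the sub-Riemannian problem with orthonormal frame $X,V$. Let $a,b,c$ be the fiberwise linear functions on $T^*PTM$ defined by $X,V,Y$. The Hamiltonian is $H=\frac12(a^2+b^2)$, and its vector field is
\begin{equation}\label{D}
D=aX+bV+bc\,\partial_a-ac\,\partial_b+(K-1)ab\,\partial_c .
\end{equation}

\begin{definition}\label{def}
Let $O\subset PTM$ be open, and fix a neighborhood of the zero section of $T^*O$ with connected fibers. A smooth function on it is \emph{analytic in the momenta} if the function and its first partial derivatives are real-analytic on each fiber. A quotient $A/B$ of two such functions is \emph{meromorphic in the momenta}. It is a \emph{first integral} if $B\,DA=A\,DB$. Three quotients $A_l/B_l$ are \emph{dependent} at the points where
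$$\Theta=\textstyle\bigwedge_{l=1}^3\,(B_l\,dA_l-A_l\,dB_l)$$
vanishes.
\end{definition}

\subsection{Null coordinates}

Until the end of Section \ref{s41}, we fix $q\in PTM$ over a point where $dK\neq0$ and $K\ne1$. Choose an isothermal coordinate $z$, with $\g=e^{2\sigma}|dz|^2$, and let $\theta$ be the corresponding angle on the fibers. We can assume that $z$, $\sigma$ and $\theta$ vanish at $q$. Then
$$X=e^{-\sigma+i\theta}(\partial_z+i\sigma_z\partial_\theta)+e^{-\sigma-i\theta}(\partial_{\bar z}-i\sigma_{\bar z}\partial_\theta),\qquad K=-4e^{-2\sigma}\sigma_{z\bar z}.$$
We replace smooth functions by their Taylor series in $\C[[z,\bar z,\theta]]$. Define new formal coordinates $(u,v,\tau)$ by
$$u_z=e^{2\sigma},\quad u|_{z=0}=0,\qquad v=\bar z,\qquad \tau=\sigma+i\theta .$$
Set $w=e^\tau$ and $\psi=u_{\bar z}$. Since $\psi_u=e^{-2\sigma}u_{z\bar z}=2\sigma_{\bar z}$, applying $V$ and $X$ to $u,v,\tau$ gives
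\begin{equation}\label{null}
V=i\partial_\tau,\qquad X=w\,\partial_u+w^{-1}(\partial_v+\psi\,\partial_u+\psi_u\partial_\tau),\qquad K=-2\psi_{uu}.
\end{equation}
As $K$ is real and $dK\ne0$, we have $K_u\neq0$. Fix a square root $\omega=\sqrt{1-K}$ in $\C[[u,v]]$. Then $\omega_u\ne0$, and in particular $\omega\notin\Q$.

Let $\fA$ be the algebraic closure of $\C((v))$, that is, the field of Puiseux series in $v$. Put
$$\fB=\fA((u)),\qquad \fK=\fB((\tau))(a,b,c).$$
The constants of $\partial_u$ in $\fB$, or in its algebraic closure $\overline\fB$, form the field $\fA$. The constants of $\partial_v$ in $\fA$ form the field $\C$. Formula \eqref{D} defines a derivation of $\fK$. All our results follow from the next statement.

\begin{theorem}\label{formal}
The field $\{F\in\fK\mid DF=0\}$ has transcendence degree at most $2$ over $\C$.
\end{theorem}

The elements of $\fK$ that are homogeneous of degree zero in $(a,b,c)$ are the rational functions of $r=a/(ib)$ and $s=-c/b$. On them $\tD=D/(ib)$ acts as
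\begin{equation}\label{tD}
\tD=\partial_\tau+rX+s(1-r^2)\,\partial_r+r(1-K-s^2)\,\partial_s .
\end{equation}

\subsection{Dependence of the integrals on the angle}

Let $\fF=\fB(w,r,s)$. This field is preserved by $\tD$ and contains $\tD\tau=1+r\psi_u/w$.

\begin{proposition}\label{angle}
If $F\in\fB((\tau))(r,s)$ and $\tD F=0$, then $F\in\fF(\tau)$.
\end{proposition}

\begin{proof}
Let $E=e^{\omega\tau}\in\fB[[\tau]]$. The elements $m+n\omega$, with $m,n\in\Z$, are pairwise distinct. Hence $\tau,w,E$ are algebraically independent over $\fB$. The ring $\mathcal R=\fB[\tau,w^{\pm1},E^{\pm1}]$ is stable under $\partial_u,\partial_v,\partial_\tau$. For $l\in\Z$, the operator $\partial_\tau+l\omega$ maps $\mathcal R$ onto itself, and its kernel in $\fB((\tau))$ is $\fB E^{-l}\subset\mathcal R$.

Put $f_\pm=s\pm\omega r$. By \eqref{tD}, $\tD f_\pm$ equals $\pm\omega f_\pm$ plus terms of degree $2$ and $3$ in $f_+,f_-$, with coefficients in $\fB[w^{\pm1}]$. Expand $F$ first into homogeneous parts and then in powers of $f_+/f_-$:
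$$F=\sum_{j\ge j_0}\ \sum_{n\ge n_j}g_{jn}\,f_+^nf_-^{j-n},\qquad g_{jn}\in\fB((\tau)).$$
The equation $\tD F=0$ expresses $(\partial_\tau+(2n-j)\omega)g_{jn}$ as a finite combination, over $\fB[w^{\pm1}]$, of coefficients $g_{j'n'}$ with $j'<j$ and of their first derivatives. By induction all $g_{jn}$ lie in $\mathcal R$. Lemma \ref{descent} gives $F\in\fF(\tau,E)$.

Now expand $F=\sum_l F_lE^l$ with $F_l\in\fF(\tau)$. Then
$$\tD F_l=-l\,(\omega\,\tD\tau+\tau\,r\,X\omega)\,F_l .$$
The derivation $\tD$ does not raise the degree in $\tau$, whereas $X\omega\neq0$. Hence $F_l=0$ for $l\ne0$.
\end{proof}

\subsection{Expansion along a null direction}

Set $y=wr$ and $W=w(r-s)$, so that $\fF=\fB(y,W)(w)$. In the variables $(u,v,\tau,y,W)$, formulas \eqref{null} and \eqref{tD} give
\begin{equation}\label{split}
\tD=\partial_\tau+\Delta+w^{-2}\,(T+y\psi_u\partial_\tau),
\end{equation}
where
\begin{align*}
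\Delta&=y\,\partial_u+(2y-W)\,\partial_y+Ky\,\partial_W,\\
T&=y\big[\partial_v+\psi\,\partial_u+(\psi_u+W-y)(y\partial_y+W\partial_W)\big].
\end{align*}
Every nonzero $F\in\fF$ has an expansion $F=\sum_{n\ge\nu}w^{-n}S_n$, with $S_n\in\fB(y,W)$ and $S_\nu\ne0$. We call $\nu$ the \emph{order} of $F$. The coefficient of $w^{-n}$ in $\tD F$ is
\begin{equation}\label{rec}
(\Delta-n)S_n+\big(T-(n-2)y\psi_u\big)S_{n-2}.
\end{equation}
So the leading term of a first integral is an eigenfunction of $\Delta$.

\section{A family of Abel equations}\label{s3}

In this section a prime denotes $\partial_u$. Put $P=-2\psi_u$ and $J=W-P$. Then $P'=K$ and $\Delta J=0$. On a level set of $J$, the trajectories of $\Delta$ solve the Abel equation
$$yy'=2y-P(u)-J .$$

\subsection{Resonances}

Write $\Delta=\Lambda+y\partial_u$. The operator $\Lambda=(2y-W)\partial_y+Ky\partial_W$ preserves the degree in $(y,W)$, and $y\partial_u$ raises it by one. Set
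$$\lambda_\pm=1\pm\omega,\qquad \ell_\pm=W-\lambda_\pm y,\qquad Q=\ell_+\ell_-=W^2-2yW+Ky^2 .$$
Then $\Lambda$ multiplies $\ell_+^m\ell_-^n$ by $m\lambda_++n\lambda_-$. These eigenvalues are pairwise distinct, because $\lambda_+,\lambda_-$ are linearly independent over $\Q$. In particular the eigenvalue $0$ belongs only to the monomial $1$, and the eigenvalue $2$ only to $Q$.

\begin{lemma}\label{res}
Neither $\Delta S=1$ nor $(\Delta-2)S=y$ has a solution $S\in\fB(y,W)$.
\end{lemma}

\begin{proof}
Expand $S$ into homogeneous parts $S^j$, $j\geq j_0$, and each part in powers of $\ell_+/\ell_-$. In the first equation, looking at the lowest part shows that $S^j=0$ for $j<0$. Then $\Lambda S^0=1$, which is impossible.

In the second equation we find in the same way $S^j=0$ for $j\le0$, and then $S^1=(W-2y)/K$. Hence
$$(\Lambda-2)S^2=\frac{K'}{K^2}\,y(W-2y)=\frac{K'}{4\omega^2K^2}\,(\ell_--\ell_+)(\lambda_+\ell_+-\lambda_-\ell_-).$$
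The coefficient of $\ell_+\ell_-$ is zero on the left and $K'/(2\omega^2K^2)\neq0$ on the right.
\end{proof}

\subsection{The rational eigenfunctions of $\Delta$}

\begin{proposition}\label{abel}
Let $S\in\fB(y,W)$ be nonzero, with $\Delta S=\nu S$ and $\nu\in\Z$.
\begin{enumerate}
\item[(i)] If $\nu=0$, then $S\in\fA(J)$.
\item[(ii)] If $\nu\ne0$, then there are $u_0,C\in\fA$, with $C\neq0$, and $t\in\fB$ such that
\begin{equation}\label{exc}
t^2=u-u_0,\qquad K=\tfrac89+Ct^{-3}.
\end{equation}
Moreover $\nu=2k$ is even, and $S=\Pi\,\Sigma_*^k$ with $\Pi\in\fA(J)$ and
$$\Sigma_*=2t^2Q+y^2\big(W-\tfrac23y\big),\qquad \Delta\Sigma_*=2\Sigma_* .$$
\end{enumerate}
\end{proposition}

We first reduce to the eigenvalue $2$, and then bound the degree in $y$.

\begin{lemma}\label{darboux}
Let $S$ be as in Proposition \ref{abel}. If $\nu=0$, then $S\in\fA(J)$. Otherwise $\nu=2k$ is even and $S=\Pi\,\Sigma^k$, where $\Pi\in\fA(J)$ and $\Sigma\in\fB[y,W]$ is square-free with $\Delta\Sigma=2\Sigma$. The lowest homogeneous part of $\Sigma$ lies in $\fB\, Q$, and its leading coefficient in $y$ lies in $\fA[J]$.
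\end{lemma}

\begin{proof}
Write $S=h\prod_l A_l^{n_l}$, with $h\in\fB$, nonzero integers $n_l$, and distinct irreducible $A_l\in\fB[y,J]$. Normalize each $A_l$ so that its leading coefficient in $y$ is monic in $J$. Since $\Delta S/S$ has no poles, each factor $A=A_l$ divides $\Delta A$.

In the variables $(u,y,J)$ we have $\Delta=y\partial_u+(2y-P-J)\partial_y$. If $y$ and $J$ have weights $1$ and $2$, this operator raises the weighted degree by at most one. So $\Delta A=(\kappa+\kappa_1y)A$ with $\kappa,\kappa_1\in\fB$. The leading coefficient $L$ of $A$ in $y$ satisfies $\partial_uL=\kappa_1L$. As $L$ is monic in $J$, this gives $\kappa_1=0$ and $L\in\fA[J]$. It follows that $h\in\fA$, and that $\nu$ is the sum of the cofactors $\kappa$ with multiplicities $n_l$.

We return to the variables $(u,y,W)$. The lowest homogeneous part of $A$ is an eigenvector of $\Lambda$. So it is a multiple of some $\ell_+^{m_+}\ell_-^{m_-}$, and $\kappa=m_+\lambda_++m_-\lambda_-$. Call $(m_+,m_-)$ the \emph{type} of $A$.

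Suppose that the type is $(0,0)$. Put $g_0=A(0,0)$ and $g_{n+1}=-g_n'/((n+1)K)$. Then $\Delta$ kills the series $\sum g_nW^n$. The difference between $A$ and this series is killed by $\Delta$ and has no constant term, so it vanishes. Thus $A$ does not depend on $y$, and $A=L\in\fA[J]$.

Let $\Sigma$ be the product of the remaining factors, each taken once, and let $(m_+,m_-)$ now be the sum of their types. We claim that $m_\pm\le1$. As a polynomial in $W$, $\Sigma$ has exactly $m_+$ roots of the form $W=\phi=\lambda_+y+\cdots$ among the Puiseux series in $y$ over $\overline\fB$. They are simple, since $\Sigma$ is square-free. As $\Sigma$ divides $\Delta\Sigma$, each of them satisfies
\begin{equation}\label{branch}
y\phi_u+(2y-\phi)\phi_y=Ky .
\end{equation}
If two of them first differed at the power $y^d$, with $d>1$ rational, the terms of order $d$ in \eqref{branch} would give $d\lambda_-=\lambda_+$. This is impossible, so $m_+\le1$. In the same way $m_-\le1$.

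Finally, $\nu=\frac\nu2\lambda_++\frac\nu2\lambda_-$. Compare this with the sum of the cofactors. If $\nu=0$, then $\Sigma=1$. If $\nu\ne0$, then $m_+=m_-=1$ and every factor of $\Sigma$ has exponent $n_l=\nu/2$.
\end{proof}

Assume now that $\nu\ne0$, and let $N\ge2$ be the degree of $\Sigma$ in $y$. Give $J$ a value $j\in\fA$, so that $W=P+j$. For all but finitely many $j$, the polynomial $\Sigma$ becomes a nonzero element of $\fA$ times
$$\Sigma_j(y)=\prod_{i=1}^N(y-y_i),$$
where the $y_i\in\overline\fB$ are distinct and nonzero. We consider only such $j$. We have
\begin{equation}\label{Sj}
y\,\partial_u\Sigma_j+(2y-W)\,\partial_y\Sigma_j=2\Sigma_j .
\end{equation}
Setting $y=y_i$, and then taking the coefficient of $y^N$, we obtain
\begin{equation}\label{roots}
y_i'=2-\frac W{y_i},\qquad \sum_iy_i=(2N-2)\,U,
\end{equation}
where $U=u+c_j$ for some $c_j\in\fA$. Consequently
\begin{equation}\label{diff}
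W\sum_i\frac1{y_i}=2,\qquad \frac{(y_i-y_l)'}{y_i-y_l}=\frac W{y_iy_l}.
\end{equation}

\begin{lemma}\label{degree}
$N\le3$.
\end{lemma}

\begin{proof}
Assume that $N\ge4$.

\smallskip\noindent\emph{Step 1: the roots are algebraic over $\fA(u)$.}
Write
\begin{equation}\label{pf}
\frac y{\Sigma_j(y)}=\sum_i\frac{\rho_i}{y-y_i},\qquad \rho_i=\frac{y_i}{\prod_{l\ne i}(y_i-y_l)}\ne0 .
\end{equation}
By \eqref{roots} and \eqref{diff}, $\rho_i'/\rho_i=(2-W\sum_ly_l^{-1})/y_i=0$. So $\rho_i\in\fA$.

Let $\delta$ be any $\fA$-linear derivation of the field $\fA(y_1,\dots,y_N)$, and put
$$R(y)=\sum_i\frac{\rho_i\,\delta y_i}{y-y_i}=\frac{R_0(y)}{\Sigma_j(y)} .$$
The polynomial $R_0$ determines $\delta$. Applying $\delta$ to \eqref{pf} gives
$$-\frac{dR}{dy}=\frac y{\Sigma_j(y)}\sum_i\frac{\delta y_i}{y-y_i}.$$
The right-hand side is $O(y^{-N})$ at infinity, so $\deg R_0\le1$. It also vanishes at $y=0$, which is a nontrivial linear condition on $R_0$ because $\Sigma_j(0)\ne0$. So the derivations form a space of dimension at most one, and the field has transcendence degree at most one over $\fA$. It contains $u$, by \eqref{roots}. Hence the $y_i$, and with them $W$ and $K$, are algebraic over $\fA(u)$.

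Fix an embedding over $\fA(u)$, independent of $j$, of the algebraic closure of $\fA(u)$ in $\overline\fB$ into the Puiseux series in $1/u$. It commutes with $\partial_u$. From now on $\deg$ denotes the leading exponent of $u$, and the symbols $\sim$ and $o(\cdot)$ refer to these series.

\smallskip\noindent\emph{Step 2: the roots grow at most linearly.}
We use $W=2y_i-y_iy_i'$. If $\deg y_i\le1$, then $\deg W\le1$. If $y_i\sim \eta u^d$ with $d>1$, then $W\sim-d\eta^2u^{2d-1}$. So if one root has degree $d>1$, all the roots are asymptotic to $\pm\eta u^d$. Their sum has degree one, so each sign occurs $N/2$ times. For two roots of opposite signs, $f=y_i+y_l$ satisfies
$$f'=4-\frac{W}{y_iy_l}\,f=4-\frac{d+o(1)}u\,f,$$
whence $f\sim4u/(1+d)$. Summing over $N/2$ pairs gives $2N-2=2N/(1+d)<N$, which is false. Therefore
$$y_i=\mu_iu+o(u),\quad W=K_\infty u+o(u),\quad \mu_i(2-\mu_i)=K_\infty,\quad \sum_i\mu_i=2N-2 .$$

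\smallskip\noindent\emph{Step 3: a group of exponents.}
If $K_\infty=0$, then one $\mu_i$ is $0$ and the others are $2$. For that index $\deg\rho_i<2-N$, although $\rho_i$ is a nonzero constant. So all $\mu_i$ are nonzero, and \eqref{diff} gives $\deg(y_i-y_l)=K_\infty/(\mu_i\mu_l)$.

The $\mu_i$ take one or two values. Let the value $\mu$ occur $n$ times, and put $d_\mu=1-K_\infty/\mu^2$. The condition $\deg\rho_i=0$ reads $1-(N-n)-(n-1)(1-d_\mu)=0$, that is,
\begin{equation}\label{dmu}
(n-1)\,d_\mu=N-2 .
\end{equation}
In particular $n\ge2$ and $d_\mu\in\Q$. Let $\Gamma\subset\Q$ be the additive group generated by the numbers $d_\mu$. We claim that
\begin{equation}\label{one}
1\notin\Gamma .
\end{equation}
If there is one value, then $\Gamma=\frac{N-2}{N-1}\Z$, and $N-2$ does not divide $N-1$ because $N\ge4$. If there are two values, with multiplicities $n$ and $\tilde n$, write $(n-1)/(\tilde n-1)=m/\tilde m$ in lowest terms. Then $\Gamma=\frac{m+\tilde m}{m\tilde m}\Z$, and $m+\tilde m\ge2$ is coprime to $m\tilde m$. This proves \eqref{one}.

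\smallskip\noindent\emph{Step 4: all exponents lie in $\Gamma$.}
Expand $x_i=y_i/U$ and $G=W/U$ in powers of $U$. By \eqref{roots},
\begin{equation}\label{auto}
Ux_i'=2-x_i-G/x_i,\qquad \sum_ix_i=2N-2 .
\end{equation}
Suppose that some exponent outside $\Gamma$ occurs in $G$ or in some $x_i$. Let $U^{-\alpha}$, $\alpha>0$, be the highest such power, and let $\eta$ and $\xi_i$ be its coefficients in $G$ and $x_i$. Products of higher powers have exponents in $\Gamma$. So the terms in $U^{-\alpha}$ of \eqref{auto} give the linear equations
$$\mu_i(\alpha-d_{\mu_i})\,\xi_i=\eta,\qquad\sum_i\xi_i=0 .$$
Since $\alpha\ne d_{\mu_i}$, we have $\eta\neq0$ and
\begin{equation}\label{kov}
\sum_i\frac1{\mu_i(\alpha-d_{\mu_i})}=0 .
\end{equation}
This is impossible if all $\mu_i$ are equal. If there are two values $\mu,\tilde\mu$, then $\mu+\tilde\mu=2$ and $\mu d_\mu=\mu-\tilde\mu=-\tilde\mu d_{\tilde\mu}$. So \eqref{kov} becomes
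$$\alpha\,(n\tilde\mu+\tilde n\mu)+(n-\tilde n)(\mu-\tilde\mu)=0 .$$
Here $n\tilde\mu+\tilde n\mu=2N-\sum_i\mu_i=2$. Multiplying the two instances of \eqref{dmu} by $\mu$ and $\tilde\mu$ and adding, we get $(n-\tilde n)(\mu-\tilde\mu)=2(N-2)$. Hence $\alpha=2-N<0$, a contradiction. So all the exponents of $G$, and of $K=G+UG'$, lie in $\Gamma$.

\smallskip\noindent\emph{Step 5: comparison of two values of $J$.}
For fixed $N$ there are finitely many possible groups $\Gamma$. Choose $j\ne\tilde j$ with the same group, and let $U,G$ and $\widetilde U,\widetilde G$ be the corresponding functions. The series $K$ is not constant and does not depend on $j$. Let $U^{-\alpha}$ be its highest nonconstant power.

If $U\ne\widetilde U$, expanding $U^{-\alpha}$ in powers of $\widetilde U$ produces a nonzero term in $\widetilde U^{-\alpha-1}$. Only a term of $K$ in $U^{-\alpha-1}$ could cancel it. As $\alpha+1\notin\Gamma$, this contradicts Step 4. Hence $U=\widetilde U$. But then $G-\widetilde G=(j-\tilde j)U^{-1}$, which contradicts Step 4 and \eqref{one}.
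\end{proof}

\begin{proof}[Proof of Proposition \ref{abel}]
Part (i) is contained in Lemma \ref{darboux}. For (ii), the cases $N=2$ and $N=3$ remain.

If $\Sigma_j=y^2-2Uy+s_0$, then \eqref{Sj} gives $s_0=UW$ and $s_0'=2W$. So $UK=W$, and differentiation gives $K'=0$. This is excluded.

If $\Sigma_j=y^3-4Uy^2+s_1y+s_0$, then \eqref{Sj} gives
$$s_1'=3W+8U,\qquad s_0'=-8UW,\qquad 2s_0=-Ws_1 .$$
Put $s_1=WZ$. Differentiating the third equation yields $KZ=8U-3W$. The first one then yields $Z'=6$, so $Z=6(u-u_0)$ with $u_0\in\fA$. Differentiating $KZ=8U-3W$, we get
\begin{equation}\label{Kode}
6(u-u_0)K'=8-9K .
\end{equation}
So $(K-\frac89)^2(u-u_0)^3=C^2$ for a nonzero $C\in\fA$. Then \eqref{exc} holds with $t=C\,(K-\frac89)^{-1}(u-u_0)^{-1}$. Next,
\begin{align*}
(\Delta-2)(2t^2Q)&=2yQ+2t^2K'y^3,\\
(\Delta-2)\big(y^2W-\tfrac23y^3\big)&=-2yQ+\big(3K-\tfrac83\big)y^3 .
\end{align*}
The sum vanishes by \eqref{Kode}, so $\Delta\Sigma_*=2\Sigma_*$. Finally, apply (i) to $S/\Sigma_*^k$.
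\end{proof}

\subsection{The exceptional family}

Assume \eqref{exc}. The polynomial $\Sigma_*$ is the sum of two coprime forms of degrees $2$ and $3$, so it is irreducible. Let $\mathcal C$ be the curve $\Sigma_*=0$ over $\fB$. The next proposition is the obstruction to continuing $\Pi\,\Sigma_*^k$ to a first integral of the full system.

\begin{proposition}\label{obst}
There is no $R\in\fB(y,W)$ such that $(\Delta-4)R+T\Sigma_*$ vanishes along $\mathcal C$.
\end{proposition}

\begin{proof}
Suppose that $R$ exists. We first show that it has no pole along $\mathcal C$. A pole of order $n\geq1$ would give a nonzero function $R_0=\Sigma_*^nR$ on $\mathcal C$ with $\Delta R_0=(4+2n)R_0$. On the branch $W=\lambda_+y+\cdots$ we have $\Delta=y\partial_u+(\lambda_-y+\cdots)\partial_y$. If $R_0$ has order $d$ in $y$ there, then $d\lambda_-=4+2n$. This is impossible, since $\lambda_-\notin\Q$.

The curve $\mathcal C$ has function field $\fB(\zeta)$, with the parametrization
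$$y=\tfrac43t^2+\zeta t+\frac{4C}\zeta,\qquad W=\Big(\frac23-\frac\zeta{2t}\Big)y .$$
Here $2y-W=y\,\partial_uy$, the derivative being taken at fixed $\zeta$. So $\Delta\zeta=0$, and for $f\in\fB(\zeta)$
\begin{equation}\label{yn}
(\Delta-4)(y^nf)=y^n\Big[y\,\partial_uf+\Big(\frac{4n}3-4+\frac{n\zeta}{2t}\Big)f\Big].
\end{equation}

We now compute $T\Sigma_*$. The derivatives of $\Sigma_*$ in the variables $(u,v,y,W)$, restricted to $\mathcal C$, are
$$(y\partial_y+W\partial_W)\Sigma_*=-\frac{\zeta y^3}{2t},\qquad
\partial_u\Sigma_*=\frac{\zeta y^3}{2t^3}-\frac{3Cy^2}{t^3},$$
$$\partial_v\Sigma_*=-(\partial_vu_0)\,\partial_u\Sigma_*+\frac{2C_vy^2}t .$$
Put $\chi=(\psi-\partial_vu_0)/t^2$. Then $t^2\chi'=\psi_u-\chi$ and $(t^2\chi')'=-K/2-\chi'$. On $\mathcal C$ we obtain
$$-T\Sigma_*=\frac{3C\chi-2C_v}t\,y^3+\frac{\zeta t\chi'}2\,y^4-\Big(\frac\zeta{6t}+\frac{\zeta^2}{4t^2}\Big)y^5 .$$
On the other hand, \eqref{yn} and the identity $4C/\zeta=y-\frac43t^2-\zeta t$ give
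\begin{align*}
(\Delta-4)\Big(\frac{6C\chi-4C_v}{3\zeta}\,y^3+\frac{t^2\chi'}2\,y^4\Big)
&=\frac{3C\chi-2C_v}t\,y^3+\frac{\zeta t\chi'}2\,y^4-\frac K4\,y^5,\\
(\Delta-4)\Big(-\frac\zeta{8t}\,y^5\Big)&=\Big(\frac C{4t^3}-\frac\zeta{4t}-\frac{\zeta^2}{4t^2}\Big)y^5 .
\end{align*}
Subtract from $R|_{\mathcal C}$ the two functions in parentheses on the left, and call the result $y^5f$. Then $(\Delta-4)(y^5f)=\big(\frac29+\frac\zeta{12t}\big)y^5$. With $\partial_t=2t\,\partial_u$, this reads
\begin{equation}\label{last}
\Big(\tfrac43t^2+\zeta t+\frac{4C}\zeta\Big)\partial_tf+\Big(\frac{16}3t+5\zeta\Big)f=\frac49t+\frac16\zeta .
\end{equation}

Expand $f=\sum f_n\zeta^n$ at $\zeta=0$. Equation \eqref{last} expresses $4C\,\partial_tf_n$ polynomially in $t$, $f_{n-1}$, $f_{n-2}$ and their derivatives. By induction $f_n\in\fA[t]$. So $f\in\fA(t,\zeta)$, by Lemma \ref{descent}.

Regard $f$ as a rational function of $t$ over $\fA(\zeta)$. If it has a pole of order $m$ at $t=t_1$, then \eqref{last} forces $y(t_1)=0$ and
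$$8(2-m)\,t_1+3(5-m)\,\zeta=0 .$$
So $m\ne2$, and $t_1$ is a rational multiple of $\zeta$. This contradicts $y(t_1)=0$, because $C\ne0$. Hence $f$ is a polynomial in $t$, and it is clearly nonzero. If its degree is $m$, the left-hand side of \eqref{last} has degree $m+1$. So $m=0$, and \eqref{last} gives both $f=\frac1{12}$ and $f=\frac1{30}$. This is a contradiction.
\end{proof}

\section{Proof of the main result}\label{s4}

\subsection{The formal integrals}\label{s41}

\begin{lemma}\label{order}
Let $F\in\fF$ be nonzero, with $\tD F=\varepsilon\,\tD\tau$ for some $\varepsilon\in\C$. Then $\varepsilon=0$, the order of $F$ is zero, and its leading term belongs to $\fA(J)$.
\end{lemma}

\begin{proof}
We use \eqref{rec} and $\tD\tau=1+w^{-2}y\psi_u$. Let $\nu$ be the order of $F$. If $\nu=0$, then $\Delta S_0=\varepsilon$, and we conclude by Lemma \ref{res} and Proposition \ref{abel}(i).

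Suppose that $\nu\ne0$. If $\nu>0$, the coefficient of $w^0$ gives $\varepsilon=0$. So, for either sign of $\nu$, we have $\Delta S_\nu=\nu S_\nu$. By Proposition \ref{abel}(ii), \eqref{exc} holds, $\nu=2k$ and $S_\nu=\Pi\,\Sigma_*^k$. The coefficient of $w^{-\nu-2}$ gives
$$(\Delta-2k-2)S_{\nu+2}+(T-2ky\psi_u)(\Pi\,\Sigma_*^k)=\varepsilon_1,$$
where $\varepsilon_1=\varepsilon$ if $k=-1$, and $\varepsilon_1=0$ otherwise. Write $S_{\nu+2}=k\,\Pi\,\Sigma_*^{k-1}R$. Then
$$(\Delta-4)R+T\Sigma_*=\Big(2y\psi_u-\frac{T\Pi}{k\Pi}\Big)\Sigma_*+\frac{\varepsilon_1}{k\Pi}\,\Sigma_*^{2}.$$
Since $\Pi$ does not depend on $y$, it has neither a zero nor a pole along $\mathcal C$. So the right-hand side vanishes along $\mathcal C$, which contradicts Proposition \ref{obst}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formal}]
Let $\mathcal I$ be the field of first integrals that are homogeneous of degree zero. We first show that $\mathcal I\subset\fF$. By Proposition \ref{angle}, an element $F\in\mathcal I$ has an expansion $\sum_{n\le n_0}F_n\tau^n$ at $\tau=\infty$, with $F_n\in\fF$. Its coefficients satisfy
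$$\tD F_n+(n+1)F_{n+1}\tD\tau=0 .$$
If $F\notin\fF$, let $m$ be the largest nonzero integer with $F_m\ne0$. Then $\tD F_m=0$ and $\tD(F_{m-1}/F_m)=-m\,\tD\tau$. This contradicts Lemma \ref{order}.

By the same lemma, taking the coefficient of $w^0$ defines an injective homomorphism of $\C$-algebras $\mathcal I\to\fA(J)$. Let $\Pi$ be in its image, and let $\Pi_v$ denote the derivative at fixed $J$. For $n=2$, \eqref{rec} gives
\begin{equation}\label{two}
(\Delta-2)S_2+y\,\Pi_v+\Pi_J\,TJ=0 .
\end{equation}
Recall that $\Delta$ is linear over $\fA(J)$. If $\Pi_J=0$, then \eqref{two} and Lemma \ref{res} give $\Pi_v=0$, so $\Pi\in\C$.

Suppose that $\Pi_J\ne0$, and let $\widehat\Pi$ be another element of the image. Eliminate $TJ$ between the two equations \eqref{two}. Lemma \ref{res} then gives
$$\Pi_v\widehat\Pi_J-\widehat\Pi_v\Pi_J=0 .$$
So the derivation $\partial_v-(\Pi_v/\Pi_J)\partial_J$ kills both $\Pi$ and $\widehat\Pi$. It preserves $\fA$, where its constants are $\C$. Any two elements of $\fA(J)$ are algebraically dependent over $\fA$. By Lemma \ref{const}, $\Pi$ and $\widehat\Pi$ are therefore dependent over $\C$. Thus $\mathcal I$ has transcendence degree at most one.

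If $F$ is a homogeneous integral of degree $d$, then $F^2/H^d\in\mathcal I$. So the field $\fL$ generated by the homogeneous integrals has transcendence degree at most two. Finally, let $F\in\fK$ be any integral. The Laurent coefficients of $F(\lambda a,\lambda b,\lambda c)$ at $\lambda=0$ are homogeneous integrals. By Lemma \ref{descent} this function lies in $\fL(\lambda)$, and setting $\lambda=1$ gives $F\in\fL$.
\end{proof}

\subsection{Surfaces}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The form $\Theta$ of Definition \ref{def} is continuous, so we may assume that $K\ne1$ at the base point of $q$. Since $\Theta$ is analytic on the fiber over $q$, it suffices to show that its Taylor series at the zero covector over $q$ vanishes.

This is clear if the Taylor series of some $B_l$ is zero. Otherwise, expand the quotient of the Taylor series of $A_l$ and $B_l$ as $\sum_{d\ge d_l}F_{l,d}$, where $F_{l,d}\in\fK$ is homogeneous of degree $d$ in $(a,b,c)$. Since $D$ is homogeneous, each $F_{l,d}$ is a first integral. By Theorem \ref{formal}, any three of them are algebraically dependent over $\C$. So the wedge product of their differentials is zero, and hence so is the Taylor series of $\Theta$.

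(ii) If $K$ is not constant, the open set $\{dK\ne0\}$ is not empty, and (i) applies there. If $K$ is constant, take $H$, the function $a^2+Kb^2+c^2$, and the momentum $p$ of a nonzero local Killing field. These are commuting first integrals. The first two are independent functions of $(a,b,c)$, while the coefficients of $p$ in $a,b,c$ vary with $\theta$. By analyticity the three are independent on a dense set.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rev}]
Let $F$ be such an integral. By Theorem \ref{main}(i) and analyticity, $dF\wedge dH\wedge dp=0$. Choose a fiber of $T^*PTM$ on which $F$ is defined and the coefficient of $c$ in $p$ is not zero. The complex rational functions on this fiber form the field $\C(H,p,a+ib)$. The relation above shows that the restriction of $F$ does not depend on $a+ib$, so it is a rational function $\Phi(H,p)$.

Near a generic covector of this fiber, the same relation shows that $F$ is a function of $(H,p)$ on $T^*PTM$. That function is $\Phi$, because $(H,p)$ is already a submersion on the fiber. By analytic continuation, $F=\Phi(H,p)$ everywhere.
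\end{proof}

\subsection{Higher dimensions}

\begin{proof}[Proof of Theorem \ref{high}]
We again take $\beta=1$ and work on the unit tangent bundle. Through the Sasaki metric, a covector at the unit vector $e\in T_xM$ is a pair $\xi,\eta\in T_xM$ with $\eta\perp e$, and $2H=\g(\xi,e)^2+\g(\eta,\eta)$. Hamilton's equations express $\dot x$ and the covariant derivatives of $e,\xi,\eta$ as linear combinations of $e,\xi,\eta$ and the curvature term $\mathrm{Riem}(e,\eta)e$. Since $M_0$ is totally geodesic, the submanifold
$$\mathcal Z=\{x\in M_0,\ \ e,\xi,\eta\in T_xM_0\}\simeq T^*PTM_0$$
is invariant, and the flow on it is the flow \eqref{D} of $M_0$.

By analyticity, we can choose $q\in O\cap PTM_0$ over a point where the curvature of $M_0$ satisfies $dK\ne0$ and $K\ne1$. Take analytic coordinates $(q',q'')$ at $q$ such that $PTM_0=\{q''=0\}$ and the fields $\partial_{q''}$ are orthogonal to $PTM_0$. Let $(p',p'')$ be the conjugate momenta. Then $\mathcal Z=\{q''=p''=0\}$.

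Let $\fL$ be the field of complex functions on $\mathcal Z$ that are rational in $p'$, with coefficients analytic near $q$. Let $\fL_0\subset\fL$ be the subfield of first integrals. By Theorem \ref{formal}, $\fL_0$ has transcendence degree at most $2$ over $\C$.

Put $m=2n-1$, and suppose that $F_1,\dots,F_m$ are integrals as in the statement. Let $F_l^\circ\in\fL(q'',p'')$ be their lowest homogeneous terms in $(q'',p'')$. By Lemma \ref{ziglin}, after replacing the $F_l$ by polynomials in them, we may assume that the $F_l^\circ$ are algebraically independent over $\C$.

The lowest-order part of the Poisson bracket is the bracket in the $m-3$ pairs $(q'',p'')$. The $F_l^\circ$ commute for this bracket, so their Jacobian matrix in $(q'',p'')$ has rank at most $m-3$. Hence any $m-2$ of them are algebraically dependent over $\fL$.

As $\mathcal Z$ is invariant, the lowest-order part of the Hamiltonian vector field is a derivation of $\fL(q'',p'')$ that extends $D$ on $\fL$. It kills the $F_l^\circ$. By Lemma \ref{const}, any $m-2$ of them are dependent over $\fL_0$. So the field $\fL_0(F_1^\circ,\dots,F_m^\circ)$ has transcendence degree at most $2+(m-3)<m$ over $\C$. This is a contradiction.
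\end{proof}

\appendix
\section{Basic algebraic results}

The following facts are standard. We prove them in the form used above.

\begin{lemma}\label{descent}
Let $\fL\subset\fL'$ be fields. If a rational function $f$ over $\fL'$ has a Laurent expansion, or an iterated Laurent expansion, with coefficients in $\fL$, then $f$ is rational over $\fL$.
\end{lemma}

\begin{proof}
Write $Bf=A$ with polynomials $A$ and $B\ne0$. Decompose $A=\sum e_lA_l$ and $B=\sum e_lB_l$ along a basis $(e_l)$ of $\fL'$ over $\fL$. Then $B_lf=A_l$ for every $l$, and some $B_l$ is nonzero.
\end{proof}

\begin{lemma}\label{const}
Let $\delta$ be a derivation of a field. Let $\fL$ be a subfield preserved by $\delta$, with constants $\fL_0$. If some elements killed by $\delta$ are algebraically dependent over $\fL$, then they are algebraically dependent over $\fL_0$.
\end{lemma}

\begin{proof}
Take a relation with the least number of monomials and with one coefficient equal to $1$. Applying $\delta$ gives a shorter relation, which must be trivial. So the coefficients lie in $\fL_0$.
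\end{proof}

The last lemma is a version of Ziglin's lemma \cite{Zi}. Multiply some of the coordinates by a parameter $\varepsilon$. For a nonzero meromorphic function or form $f$, let $\varepsilon^{\ord f}f^\circ$ be the lowest term of its pull-back.

\begin{lemma}\label{ziglin}
If $df_1\wedge\dots\wedge df_m\ne0$, there are $m$ polynomials in $f_1,\dots,f_m$ whose lowest terms are algebraically independent over $\C$.
\end{lemma}

\begin{proof}
The defect $\ord(df_1\wedge\dots\wedge df_m)-\sum_l\ord f_l$ is a nonnegative integer. Suppose that the $f_l^\circ$ satisfy a relation $\Phi$, and choose it of least degree. We may take $\Phi$ homogeneous, of weight $d$, for the weights $\ord f_l$. We may also assume that it involves the last variable.

Then $\ord\Phi(f)>d$, while minimality gives $\ord(\partial_m\Phi)(f)=d-\ord f_m$. Replacing $f_m$ by $\Phi(f)$ multiplies the wedge product by $(\partial_m\Phi)(f)$, so it strictly lowers the defect. The process therefore stops.
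\end{proof}

\end{document}
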